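# Hebbian Crosstalk and the Cost of Proofreading in Large Infomax Networks with Weakly Non-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Crosstalk between Hebbian synapses can destabilize the Infomax rule for source separation, and it has been proposed that the cortex must therefore proofread its synaptic updates. However, a network that has lost its equilibrium might still represent the sources while oscillating, adapt its nonlinearity, or manage with a few proofreaders. We exclude all three possibilities in the following regime.

We study the averaged dynamics of $n$ neurons with a common, weak, symmetric crosstalk of strength $\epsilon$. The input is a well-conditioned, randomly oriented mixture of $n$ sources whose non-Gaussianity is at most a small multiple of $\epsilon$. Crosstalk that does not commute with the input covariance makes the weights rotate, and we assume that the rotation frequencies have a bounded limiting density. This holds for nearest-neighbor crosstalk with a family of biased inputs, but not for isotropic crosstalk.

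For large $n$ we prove that, along every trajectory, the time-averaged separation performance is at most a constant times the proofreading effort, plus a remainder. Effort is the normalized nuclear norm of an arbitrary bounded corrective input. The remainder is $O(\sqrt\epsilon)$ for a fixed sigmoid. For adaptive, uniformly smooth nonlinearities with regulated gain, it vanishes as $n\to\infty$ at fixed $\epsilon$, and the bound is attained up to a constant factor.

## 1 Introduction

This paper concerns the proposal that learning from higher-order correlations needs special machinery to keep synaptic updates specific [1, 5, 6]. We examine it in a standard network model of source separation, and ask three questions. Can crosstalk erase what the network has learned, whatever its long-term dynamics? Can a better Hebbian nonlinearity prevent this? If proofreading is needed, how much is needed?

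We answer these questions for large networks with weak crosstalk, weakly non-Gaussian sources and a generic mixture, under a spectral assumption on the crosstalk and the input covariance.

Section 1.1 describes the model and the earlier work. Section 2 identifies the rotation caused by crosstalk and classifies inputs by its spectrum. Section 3 states the results for large networks, and Section 4 discusses their meaning and limits. The longer proofs are in two appendices.

### 1.1 The inspecific Infomax model

A layer of $n$ neurons receives the input $x=C^{1/2}Os$. The sources $s_1,\dots,s_n$ are independent, with mean zero, variance one and finite fourth moments. The matrix $C$ is the input covariance. The orthogonal matrix $O$ is the part of the mixture that pairwise correlations cannot reveal. The outputs are $y=W^Tx$, with standard deviations $\sigma_j$. Writing $\langle\cdot\rangle$ for the average over inputs, we study

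$$
\frac{dW}{dt}=W^{-T}-E\,\langle x\,\varphi(y)^T\rangle+\epsilon\,U(t),\qquad E=I-\epsilon L, \tag{1}
$$

where $\varphi(y)=(\varphi_1(y_1),\dots,\varphi_n(y_n))^T$. We assume that $L$ is symmetric, that $\|L\|\le2$, and that $\Lambda^{-1}I\le C\le\Lambda I$ for a fixed $\Lambda\geq 2$.

For $\epsilon=0$, equation (1) is the averaged Infomax rule of Bell and Sejnowski [4]. Cox and Adams [5] inserted the error matrix $E$ into the Hebbian term. We have added the term $U$ to represent proofreading.

For a single linear neuron, the effects of crosstalk are governed by the spectrum of $EC$. Rădulescu, Cox and Adams [2] found gradual degradation, and Rădulescu and Adams [3] found a bifurcation for unbiased inputs. Rădulescu [1] showed how strongly the outcome depends on the biases and signs in $C$. She argued from this that a generic corrective algorithm is unlikely, and that proofreading may be needed.

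For nonlinear learning, Cox and Adams [5] simulated the online version of (1), without $U$, for two and five neurons. They observed oscillation and irregular wandering above a critical error. For a single nonlinear neuron, they found that learning collapses more readily with low kurtosis or poor whitening, and they proposed a cortical proofreading circuit [6]. Elliott [7] analyzed bifurcations of fixed points in related models. These studies do not bound what a large network can achieve away from equilibrium, or with partial proofreading.

We now specify the ingredients of such a bound.

**Sources.** Following Stein's characterization of the normal law [10], we say that the sources have *non-Gaussianity at most $\kappa$* if, for every $k$ and every $C^3$ function $f$ with bounded third derivative,

$$
|\langle s_kf(s_k)-f'(s_k)\rangle|\le\kappa\,\|f'''\|_\infty . \tag{2}
$$

This forces zero skewness. By Taylor's formula, every unskewed source satisfies (2) with some $\kappa$. If such a source $s$ is replaced by $\sqrt\zeta\,s+\sqrt{1-\zeta}\,g$, with $g$ an independent standard normal, then (2) holds with $\zeta^2\kappa$.

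**Rules.** We treat two classes.

- *Fixed sigmoid.* All neurons use one bounded odd function $\varphi$ with $\varphi'>0$ and five bounded continuous derivatives. After rescaling weights and time, we may assume $\mathbb E\varphi'(g)=1$. This class includes the rule in [4, 5].
- *Regulated gain.* Each neuron uses its own $C^3$ function $\varphi_j$, which may change with time in any way, even with knowledge of $O$. We require only that $\langle\varphi_j'(y_j)\rangle=1$ and $\|\varphi_j'''\|_\infty\le\Lambda/\sigma_j^2$.

Both classes contain rules for which separation is stable when $\epsilon=0$. For sigmoids, see [8]. For a regulated example, take $\chi=\tanh$ and

$$\varphi_j(y)=y+\sigma_j\chi(y/\sigma_j)-y\,\langle\chi'(y_j/\sigma_j)\rangle .$$

Suppose the sources are identically distributed and $\gamma=\langle\chi'(s_1)-s_1\chi(s_1)\rangle\in(0,1)$. Then $y=(1-\gamma)^{-1/2}s$ is an equilibrium. Its linearization is minus the product of a positive definite operator and a symmetric operator with eigenvalues $\gamma$, $2-\gamma$ and $2-2\gamma$. It is therefore stable, however small $\gamma$ is.

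**Proofreading.** For an $n\times n$ matrix $A$, let $\|A\|$ be the operator norm, $|A|_1$ the mean of the singular values, and $|A|_2$ their root mean square. Thus $|A|_1\le|A|_2\le\|A\|$ and $|AA'|_1\le|A|_2|A'|_2$. The *proofreading effort* is

$$u(t)=|U(t)|_1 .$$

The input $U$ may use complete knowledge of the weights and of the mixture. We call it *admissible* if, for a fixed $\Lambda_1$, its columns have length at most $\Lambda_1$ (fixed sigmoid), or $\|U\|\le\Lambda_1(1+\|W\|)$ (regulated gain).

Neuron $j$ is *exactly proofread* when column $j$ of $U$ is $-L\langle x\varphi_j(y_j)\rangle$, which cancels its crosstalk.

**Performance.** We score each source by the neuron that currently tracks it best:

$$
\mathcal P=\frac1n\sum_{k=1}^n\max_j|\operatorname{corr}(y_j,s_k)|^3 .
$$

Perfect separation gives $\mathcal P=1$. The fraction of sources that have correlation at least $a$ with some neuron is at most $\mathcal P/a^3$.

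A *solution* is a locally absolutely continuous path of invertible matrices on $[0,\infty)$ that satisfies (1) almost everywhere. A bar denotes the upper time average, $\bar f=\limsup_{t\to\infty}t^{-1}\int_0^tf$. Unless stated otherwise, $K$ and $c$ are positive constants independent of $n$, $\epsilon$ and $\kappa$, and $\epsilon$ is sufficiently small.

## 2 Classes of inputs and the drift they induce

Put $Z=C^{1/2}W$ and $X=O^TZ$, so that $y=X^Ts$. The $j$-th columns of $Z$ and $X$ have length $\sigma_j$. Equation (1) becomes

$$
\dot Z=CZ^{-T}-BG+V, \tag{3}
$$

where $B=C^{1/2}EC^{1/2}$, $G=\langle Os\,\varphi(y)^T\rangle$ and $V=\epsilon C^{1/2}U$.

Applying (2) to $\varphi_j(y_j)$ as a function of $s_k$ gives

$$
G=ZD+H,\qquad D=\operatorname{diag}\langle\varphi_j'(y_j)\rangle,\qquad |(O^TH)_{kj}|\le\kappa\|\varphi_j'''\|_\infty|X_{kj}|^3 . \tag{4}
$$

The term $H$ is the force that attracts neurons to sources.

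Let $Y$ be the symmetric solution of $BY+YB=2C$. We define the *drift matrix* $\Omega$ by

$$
\epsilon\,\Omega=Y^{-1/2}(C-BY)Y^{-1/2},\qquad\text{equivalently}\qquad CY^{-1}-B=\epsilon\,Y^{1/2}\Omega Y^{-1/2}. \tag{5}
$$

It depends only on the crosstalk and the covariance.

**Proposition 2.1.** *We have $\|Y-I\|\le K\epsilon$. The matrix $\Omega$ is skew-symmetric, and in each of the three norms it is comparable to $LC-CL$.*

*For Gaussian sources, a regulated rule and $U=0$, every solution satisfies $Z(t)-Y^{1/2}e^{\epsilon t\Omega}Q_0\to0$ for some orthogonal $Q_0$.*

**Proof.** The solution of $BS+SB=F$ is $S=\int_0^\infty e^{-tB}Fe^{-tB}dt$, so $S$ and $F$ are comparable in each norm. The first assertions now follow from the identities

$$B(Y-I)+(Y-I)B=2(C-B),\qquad C-BY=-\tfrac12[B,Y],$$

$$B[B,Y]+[B,Y]B=-2\epsilon\,C^{1/2}[L,C]\,C^{1/2},$$

where brackets denote commutators.

In the Gaussian case $G=Z$, so $(ZZ^T)'=2C-BZZ^T-ZZ^TB$. Hence $ZZ^T\to Y$ exponentially. By (5), the derivative of $e^{-\epsilon t\Omega}Y^{-1/2}Z$ then decays exponentially, and its limit is orthogonal. $\Box$

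### 2.1 Covariance and crosstalk patterns

Write the eigenvalues of $\Omega$ as $i\omega_1,\dots,i\omega_n$, and call the $\omega_\ell$ the drift frequencies. We single out three cases.

**No drift.** If $C$ commutes with $L$, then $\Omega=0$. White inputs are an example.

**Drift in few modes.** For the isotropic error matrix of [1], the commutator has rank at most two. Then $|\Omega|_1\le K/n$, and almost all frequencies are close to zero.

**Dispersive drift.** Fix $\epsilon$. We call a sequence $(L_n,C_n)$ *dispersive with bound $\rho$* if the empirical distributions of its drift frequencies converge weakly to a law with density at most $\rho$.

Our results concern the last case. It occurs for local crosstalk and covariance matrices of the form studied in [1].

**Proposition 2.2.** *Let $n$ be even, and let $(Lx)_j=x_j-\frac12(x_{j-1}+x_{j+1})$ on a ring. Let $C$ have diagonal entries $(1+j/n)(1+(-1)^j\delta)$, with $0<\delta\le\frac12$. Let its off-diagonal entries be $\pm c_n$, with any symmetric pattern of signs and $|c_n|\le1/(4n)$. For every sufficiently small $\epsilon$, this sequence is dispersive with bound $K/\delta$, where $K$ is absolute.*

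**Proof.** The spectrum of $C$ lies in $[1/4,4]$. For fixed $\epsilon$, the map $(L,C)\mapsto\Omega$ is Lipschitz in $|\cdot|_2$. By the Hoffman–Wielandt inequality, changes of size $o(1)$ in this norm do not affect the limiting frequency law.

We may therefore delete the off-diagonal entries of $C$, cut the ring into arcs of even length about $\sqrt n$, close each arc into a ring, and freeze the factor $v=1+j/n$ on each.

On a small ring, the Fourier modes $\theta$ and $\theta+\pi$ span an invariant plane on which

$$L=\begin{pmatrix}1-\cos\theta&0\\0&1+\cos\theta\end{pmatrix},\qquad C=v\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix}.$$

The matrix $\Omega$ is homogeneous of degree one in $C$. Its frequencies on this plane are therefore $\pm vf(\theta)$ with $f$ continuous, and Proposition 2.1 gives $f(\theta)\ge c\delta|\cos\theta|$.

In the limit, $v$ and $\theta$ are independent and uniform, with $v\in[1,2]$. The density at $\omega>0$ is

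$$\tfrac12\,\mathbb E\big[f^{-1}\mathbf 1\{\omega/2\le f\le\omega\}\big]\le\mathbb P(f\le\omega)/\omega\le K/\delta. \qquad\Box$$

## 3 The cost of proofreading in higher dimensions

We state the main results here. They are proved in Appendices 1 and 2.

**Theorem 3.1.** *Fix $\Lambda,\Lambda_1,\rho$ and, in the sigmoid case, $\varphi$. There are positive constants $\epsilon_0,c_*,K$, depending only on these data, with the following property.*

*Let $0<\epsilon\le\epsilon_0$, let $(L_n,C_n)$ be dispersive with bound $\rho$, and let $\eta>0$. For all large $n$, exclude a suitable set of matrices $O$ of Haar measure at most $e^{-c'n^2}$, where $c'>0$ is independent of $n$. Then, for all sources with non-Gaussianity $\kappa\le c_*\epsilon$, all admissible $U$ and all solutions of (1),*

$$
\bar{\mathcal P}\le K\bar u+\eta\qquad\text{for every regulated rule,}
$$

$$
\bar{\mathcal P}\le K\bar u+K\sqrt\epsilon\qquad\text{for the fixed sigmoid.}
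$$

The initial state is arbitrary, and may be the perfect solution. The theorem applies equally to equilibria, cycles and chaotic trajectories. Neurons may exchange sources at any time without penalty.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that at each time at most $n'$ neurons are exactly proofread and the others receive no correction. The proofread set may change arbitrarily. Then $\bar{\mathcal P}\le Kn'/n+\eta$ for regulated rules, and $\bar{\mathcal P}\le Kn'/n+K\sqrt\epsilon$ for the fixed sigmoid.*

In particular, a regulated network with $o(n)$ proofread neurons has performance tending to zero at fixed $\epsilon$. By contrast, proofreading all $n$ neurons restores the error-free equation.

For regulated rules, the linear dependence on effort cannot be improved.

**Theorem 3.3.** *In the setting of Theorem 3.1, take any regulated rule and any $1\le n'\le n$. There are an input $U$ and a solution of (1) such that $\|U\|$ is bounded in terms of $\Lambda$ alone, and*

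$$\mathcal P(t)\ge\frac{n'}{2n}\ \text{ for all }t,\qquad \bar u\le K\frac{n'}{n}+\eta .$$

**The mechanism.** Define

$$
\Pi(X)=\frac1n\sum_k\Big(\sum_jX_{kj}^6\Big)^{1/2}.
$$

A nuclear norm is at most the sum of the row lengths. So, once the $\sigma_j$ are bounded below, (4) gives

$$
\mathcal P\le K\,\Pi(X),\qquad |H|_1\le K\kappa\,\Pi(X). \tag{6}
$$

Thus the force that holds neurons to sources is at most proportional to the alignment already present. The next theorem shows that maintaining alignment against the drift requires a force at least proportional to that alignment. It makes no reference to a learning rule.

**Theorem 3.4 (dispersion inequality).** *Let $\Omega_n$ be real skew-symmetric matrices with $\|\Omega_n\|\le\Lambda_2$, whose frequency distributions converge to a law with density at most $\rho$. Let $T_n$ be deterministic real matrices with $\|T_n\|\le2$, and let $O$ be Haar distributed. There is $K=K(\Lambda_2,\rho)$ with the following property.*

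*For every $M$ there is $c'>0$ such that, for large $n$, with probability at least $1-e^{-c'n^2}$, all real matrices $Q_0,\dots,Q_M$ of norm at most $2$ satisfy*

$$
\sum_{m=0}^M\Pi(O^TTQ_m)\le K\Big(1+\sum_{m=1}^M|Q_m-e^{\Omega}Q_{m-1}|_1\Big).
$$

The constant does not depend on $M$, and the $Q_m$ may depend on $O$. The nuclear norm on the right is what makes the argument work. A few aligned neurons push on all the others through $W^{-T}$, and this norm charges that push in proportion to their number.

For one unforced vector, the underlying idea is Kato's smoothing estimate [11]. The same dephasing causes Landau damping in the Kuramoto model [12]. Theorem 3.4 extends it to arbitrarily forced matrices, measured against a whole random basis at once.

## 4 Discussion

In [1], proofreading was motivated by the sensitivity of linear learning to the input statistics. Theorems 3.1 and 3.3 give this proposal a quantitative form in a nonlinear network. Under their assumptions, the performance that a regulated network can sustain is proportional to the correction it receives. Changing the shape of the nonlinearity within that class does not help. Neither does moving a small pool of proofreaders from neuron to neuron.

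The failure resembles Eigen's error catastrophe [9], with $\kappa$ in the role of the selective advantage. The sources supply a restoring force of order at most $\kappa\Pi$, while resisting the drift takes a force of order $\epsilon\Pi$. When $\kappa/\epsilon$ is small, no level of alignment can sustain itself.

Input bias plays a different part here than in the linear model. In [1, 3], bias keeps the leading eigenvalues apart and prevents a bifurcation. In Proposition 2.2, bias prevents $C$ from commuting with the crosstalk and so creates the drift. The geometry of the leak also matters, since isotropic crosstalk drives few modes and local crosstalk can drive almost all of them.

The results have several limits.

- We treat the averaged equation, with the same crosstalk matrix for all neurons. Effort refers to the input-averaged correction.
- We make no claim for isotropic crosstalk or for $\kappa>c_*\epsilon$, and we have not optimized the constants.
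- For a fixed sigmoid, we do not know whether the remainder $\sqrt\epsilon$ can be removed.
- The input in Theorem 3.3 uses knowledge of the mixture. It shows that the bound is tight, and is not a proposed circuit.
- Other architectures may escape the bound. For example, if $E$ multiplied both terms of the Infomax rule, the equilibria would not move.

## Appendix 1

We prove Theorem 3.4. By homogeneity we may assume $\|T\|\le1$ and $\|Q_m\|\le1$. We write $A\cdot A'=\operatorname{Re}\operatorname{tr}(A^*A')$ and

$$\Delta=\sum_{m=1}^M|Q_m-e^\Omega Q_{m-1}|_1 .$$

Besides Gaussian concentration, we use two published results.

**The Carleson–Hunt inequality [13].** With $J$ ranging over intervals of integers, and $K$ absolute,

$$\int_0^{2\pi}\max_J\Big|\sum_{m\in J}c_me^{-im\omega}\Big|^2d\omega\le K\sum_m|c_m|^2 .$$

For fixed $M$, the integrands with $\sum_{m=0}^M|c_m|^2=1$ form a compact family of continuous periodic functions. Their integrals against the frequency distributions therefore converge uniformly. Hence there is $\Gamma=\Gamma(\Lambda_2,\rho)\ge1$ such that, for $n\ge n_0(M)$,

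$$
\frac1n\sum_{\ell=1}^n\max_J\Big|\sum_{m\in J}e^{-im\omega_\ell}c_m\Big|^2\le\Gamma\sum_{m=0}^M|c_m|^2 . \tag{7}
$$

Summing over coordinates extends (7) to vectors $c_m$.

**A Gaussian norm bound [14, Corollary 2.2 and Lemma 2.5].** Let $\Xi$ be a centered complex $n\times n$ matrix with jointly Gaussian entries. Put $\sigma^2=\max(\|\mathbb E\,\Xi^*\Xi\|,\|\mathbb E\,\Xi\Xi^*\|)$, and let $v^2$ be the operator norm of the covariance matrix of its entries. Then, with $K$ absolute,

$$
\mathbb P\big(\|\Xi\|>2\sigma+K\sqrt{\sigma v}\,(\log n)^{3/4}+Kvt\big)\le e^{-t^2}. \tag{8}
$$

Fix $0<a\le1$ and $1\le d\le a^{-2}$. A *pattern* is a sequence $S_0,\dots,S_M$ of $n\times n$ matrices with entries in $\{0,\pm1\}$, each having at most $d$ nonzero entries per row and at most $a^{-2}$ per column. Let $N$ be its total number of nonzero entries.

**Lemma 1.** *Let $R=K(\sqrt d+\log^2(2/a))/a$, with $K=K(\Gamma)$ large enough. For large $n$, with probability at least $1-e^{-c'n^2}$, where $c'=c'(M,a)>0$, every pattern and every sequence of contractions $Q_m$ satisfy*

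$$\sum_mS_m\cdot O^TTQ_m\le\frac{aN}2+2Rn(1+\Delta).$$

**Proof.** Fix a pattern. For a real matrix $A$, define

$$\mathcal V(A)=\sup_{(Q_m)}\Big[\sum_mT^TAS_m\cdot Q_m-Rn(1+\Delta)\Big].$$

This function is convex. It is Lipschitz in the Frobenius norm, with constant $(M+1)\sqrt n/a$.

*Step 1: replacing $O$ by a Gaussian matrix.* We use a standard comparison (see [15]). Let $\mathcal G$ have independent standard normal entries, and realize $O$ as its orthogonal polar factor. Then $O$ is independent of $(\mathcal G^T\mathcal G)^{1/2}$, whose expectation is a multiple of $I$.

The singular values of $\mathcal G/\sqrt n$ have mean square $1$ and mean fourth power at most $3$ in expectation. By Hölder's inequality there is $\lambda\in[1,2]$ such that $A=\lambda\mathcal G/\sqrt n$ satisfies $\mathbb E[A\mid O]=O$.

Steps 2–5 show that, for large $n$ and uniformly in the pattern,

$$
\mathbb P\big(\mathcal V(A)\le aN/2\big)\ge\tfrac12 . \tag{9}
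$$

*Step 2: two partitions of time.* Set

$$b=\lceil2048\,\Gamma/a^2\rceil,\qquad p=\lceil\log_2(4b)\rceil,\qquad h=64p^2\Gamma/a .$$

For each column $j$, partition $\{0,\dots,M\}$ into a family $\mathcal I_j$ of intervals. Moving forward in time, close an interval as soon as it contains at least $b$ nonzero entries of column $j$. Each interval contains at most $2b$ such entries, and there are at most $N/b$ closings in total.

For each frequency $\omega_\ell$, define deterministic matrices recursively by $\tilde\xi_{\ell,-1}=0$ and

$$\xi_{\ell,m}=\tilde\xi_{\ell,m-1}+e^{-im\omega_\ell}S_m .$$

If $|\xi_{\ell,m}|_2\ge h$, put $\tilde\xi_{\ell,m}=0$ and close an interval of a second partition $\mathcal J_\ell$ at time $m$. Otherwise, obtain $\tilde\xi_{\ell,m}$ from $\xi_{\ell,m}$ by zeroing each column $j$ for which an interval of $\mathcal I_j$ closes at $m$.

It follows that $|\xi_{\ell,m}|_2\le h+1/a$. Moreover, if $m\in I\cap J$ with $I\in\mathcal I_j$ and $J\in\mathcal J_\ell$, then

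$$
\xi_{\ell,m}e_j=\sum_{m'\in I\cap J,\ m'\le m}e^{-im'\omega_\ell}S_{m'}e_j . \tag{10}
$$

*Step 3: summation by parts.* Let $f_\ell$ be orthonormal eigenvectors of $\Omega$, and put $A_\ell=f_\ell^*T^TA$. For a deterministic vector $z$, we have $\mathbb E|A_\ell z|^2\le4|z|^2/n$. Define

$$\Xi_m=\sum_\ell f_\ell A_\ell\,\xi_{\ell,m},\qquad \tilde\Xi_m=\sum_\ell f_\ell A_\ell\,\tilde\xi_{\ell,m},\qquad P_m=e^{-m\Omega}Q_m .$$

Since $e^{-m\Omega}T^TAS_m=\Xi_m-\tilde\Xi_{m-1}$,

$$\sum_mT^TAS_m\cdot Q_m=\Xi_M\cdot P_M+\sum_{m<M}\Xi_m\cdot(P_m-P_{m+1})+\sum_{m<M}(\Xi_m-\tilde\Xi_m)\cdot P_{m+1}.$$

With rows written in the basis $f_\ell$, the matrix $\tilde\Xi_m$ is obtained from $\Xi_m$ by erasing some rows and columns. Let $\mathcal C$ be the sum of the lengths of all the erased rows and columns, over all $m$. Since the $P_m$ are contractions,

$$
\sum_mT^TAS_m\cdot Q_m\le n(1+\Delta)\max_m\|\Xi_m\|+\mathcal C . \tag{11}
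$$

*Step 4: the erased rows and columns.* By (7) and (10), each column of $\Xi_m$ has mean square length at most $8\Gamma b$. The erased columns therefore contribute at most $(N/b)\sqrt{8\Gamma b}\le aN/16$ to $\mathbb E\,\mathcal C$.

An erased row has expected length at most $2|\xi_{\ell,m}|_2\le2|\xi_{\ell,m}|_2^2/h$. By (10), the erased rows contribute at most

$$\frac2h\sum_j\sum_{I\in\mathcal I_j}\ \frac1n\sum_\ell\sum_{J\in\mathcal J_\ell}\Big|\sum_{m\in I\cap J}e^{-im\omega_\ell}S_me_j\Big|^2 .$$

We bound this by the Rademacher–Menshov argument, in its variational form (see [16]). Fix $j$ and $I$, and list the at most $2b$ times $m\in I$ with $S_me_j\ne0$. The dyadic blocks of this list have at most $p$ different sizes. The listed times in each $J$ form a disjoint union of at most $2p$ blocks, and different $J$ use different blocks.

By Cauchy–Schwarz, the sum over $J$ is at most $2p$ times the corresponding sum over all dyadic blocks. These blocks do not depend on $\ell$, so (7) applies to each. Every time lies in at most $p$ blocks. The erased rows thus contribute at most $4p^2\Gamma N/h=aN/16$.

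Markov's inequality now gives $\mathcal C\le aN/2$ with probability at least $3/4$.

*Step 5: the operator norm.* Fix $m$. Let $S'_{m'}$ be $S_{m'}$ with column $j$ retained only if $m'$ and $m$ lie in the same interval of $\mathcal I_j$. By (10), $\xi_{\ell,m}$ is the sum of $e^{-im'\omega_\ell}S'_{m'}$ over an interval of times.

For a unit vector $z$, Cauchy–Schwarz in each row gives $\sum_{m'}|S'_{m'}z|^2\le2bd$. Hence, by (7),

$$\mathbb E|\Xi_mz|^2\le\frac4n\sum_\ell|\xi_{\ell,m}z|^2\le8\Gamma bd .$$

In the basis $f_\ell$, the matrix $\mathbb E\,\Xi_m\Xi_m^*$ has entries

$$\frac{\lambda^2}n\operatorname{tr}(\xi_{\ell,m}\xi_{\ell',m}^*)\ f_\ell^*T^TTf_{\ell'} .$$

It is the entrywise product of a Gram matrix and a positive semidefinite contraction. By Schur's inequality, its norm is at most the largest diagonal entry of the Gram matrix, which is at most $4(h+1/a)^2$.

Finally, $\|\xi_{\ell,m}\|\le(M+1)a^{-2}$, so the parameter $v$ in (8) is at most $2(M+1)a^{-2}/\sqrt n$.

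Apply (8) with $t=\log n$. With probability tending to one, $\max_m\|\Xi_m\|\le R$. Together with (11) and Step 4, this proves (9).

*Step 6: all patterns at once.* As a function of $\mathcal G$, the quantity $\mathcal V(A)$ has Lipschitz constant $\ell_0=2(M+1)/a$, independent of $n$. Gaussian concentration and (9) give $\mathbb E\mathcal V(A)\le aN/2+K\ell_0$. By Jensen's inequality and Gaussian concentration again, for $t>0$,

$$\mathbb Ee^{t\mathcal V(O)}\le\mathbb Ee^{t\mathcal V(A)}\le\exp\big(t(aN/2+K\ell_0)+t^2\ell_0^2/2\big).$$

Thus $\mathbb P(\mathcal V(O)>aN/2+n)\le e^{-n^2/(8\ell_0^2)}$ for large $n$. There are at most $(2n+1)^{(M+1)n/a^2}$ patterns, so a union bound completes the proof. $\Box$

**Proof of Theorem 3.4.** The matrices $X_m=O^TTQ_m$ are contractions. Each of their rows and columns has at most $a^{-2}$ entries of modulus at least $a$. Let $N_a$ be the total number of these entries, and let $N_a'$ be the number of pairs $(m,k)$ such that row $k$ of $X_m$ contains one.

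Apply Lemma 1 first to the signs of all these entries, with $d=a^{-2}$. Then apply it to one entry from each such row, with $d=1$. In both cases the left side is at least $aN$, so

$$N_a\le Ka^{-3}\,n(1+\Delta),\qquad N_a'\le Ka^{-2}\log^2(2/a)\,n(1+\Delta).$$

By Cauchy–Schwarz, the entries with modulus in $[a,2a)$ contribute at most

$$\frac{8a^3}n\sqrt{N_aN_a'}\le K\sqrt a\,\log(2/a)\,(1+\Delta)$$

to $\sum_m\Pi(X_m)$.

Sum over $a=1,\frac12,\frac14,\dots$, stopping at the first $a_0\le(M+1)^{-1/2}$. The series is bounded independently of $M$, and only finitely many applications of Lemma 1 are needed. The entries smaller than $a_0$ contribute at most $(M+1)a_0^2\le1$. $\Box$

## Appendix 2

We take $c_*\le1$, so that $\kappa\le\epsilon$. By Proposition 2.1, $\|\Omega\|\le K$.

Let $Q(t)$ be a continuous path with $\|Q(t)\|\le2$ for large $t$. Apply Theorem 3.4 to $Q_m=Q(t+m/\epsilon)$ and average over $t$. Outside the exceptional set of $O$, this gives

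$$
\overline{\Pi(O^TTQ)}\le\frac KM+K\,\overline{|Q(t+1/\epsilon)-e^\Omega Q(t)|_1}. \tag{12}
$$

The exceptional set depends only on $\Omega$, $T$ and $M$. In particular, it does not depend on the source laws, on $U$, or on the solution.

### Theorem 3.1 for regulated rules

Here $D=I$. Since $|X_{kj}|\le\sigma_j$, (4) gives $|(O^TH)_{kj}|\le\kappa\Lambda X_{kj}^2/\sigma_j$. For unit vectors $z,z'$,

$$\sum_{k,j}|z_k||z_j'|\frac{X_{kj}^2}{\sigma_j}\le\Big(\sum_{k,j}z_k^2X_{kj}^2\Big)^{1/2}\Big(\sum_{k,j}z_j'^2\frac{X_{kj}^2}{\sigma_j^2}\Big)^{1/2}\le\|X\| .$$

Hence $\|H\|\le\kappa\Lambda\|Z\|$, and $F=V-BH$ satisfies $\|F\|\le K\epsilon(1+\|Z\|)$.

By (3), the matrix $\Psi=ZZ^T-Y$ satisfies

$$\dot\Psi=-B\Psi-\Psi B+FZ^T+ZF^T .$$

The forcing has operator norm at most $K\epsilon(1+\|\Psi\|)$. For small $\epsilon$, variation of constants and Gronwall's inequality give $\limsup_{t\to\infty}\|\Psi\|\le K\epsilon$.

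Thus $Z$, $Z^{-1}$ and $Q=Y^{-1/2}Z$ eventually have norm at most $2$, and (6) applies. Variation of constants in the norm $|\cdot|_1$ then gives

$$\overline{|\Psi|_1}\le K\overline{|F|_1}\le K\big(\epsilon\bar u+\kappa\,\overline{\Pi(X)}\big).$$

By (3) and (5),

$$\dot Q-\epsilon\Omega Q=Y^{-1/2}\Big[C\big((ZZ^T)^{-1}-Y^{-1}\big)Z+F\Big].$$

The right side has $|\cdot|_1$ norm at most $K(|\Psi|_1+|F|_1)$. Integrate over a time $1/\epsilon$ and use (12) with $T=Y^{1/2}$:

$$\overline{\Pi(X)}\le\frac KM+K\bar u+K\frac\kappa\epsilon\,\overline{\Pi(X)} .$$

The left side is finite. Choose $c_*$ so that $Kc_*\le\frac12$, and then choose $M$ large in terms of $\eta$. The claim follows from (6). $\Box$

### Theorem 3.1 for a fixed sigmoid

Put $\tilde L=C^{-1/2}LC^{1/2}$ and $R=Z^{-T}-ZD$. Equation (3) reads

$$
C^{-1}\dot Z=Z^{-T}-G+\epsilon\tilde LG+C^{-1}V=R-H+\epsilon\tilde LG+C^{-1}V. \tag{13}
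$$

The matrix $RZ^T=I-ZDZ^T$ is symmetric. This will allow us to eliminate $R$.

*Step 1: the output variances.* By Bessel's inequality, the columns of $G$ have length at most $\|\varphi\|_\infty$. For column $z_j$ of $Z$, equation (13) therefore gives

$$\tfrac12(z_j^TC^{-1}z_j)'=1-\langle y_j\varphi(y_j)\rangle+O(\epsilon\sigma_j).$$

By (2), $\langle s_k^4\rangle\le9$. Hence $\langle y_j^4\rangle\le9\sigma_j^4$, and Hölder's inequality gives $\langle|y_j|\rangle\ge\sigma_j/3$. It follows that

$$\varphi(1)(\sigma_j/3-1)\le\langle y_j\varphi(y_j)\rangle\le K\sigma_j .$$

For small $\epsilon$, we conclude that $c\le\sigma_j\le K$ for all $j$ after a finite time. We consider only later times.

*Step 2: the gains.* Let $\alpha(\sigma)=\mathbb E\varphi'(\sigma g)$. With independent standard normals $g_k$, put $y^\zeta=\sum_kX_{kj}(\sqrt\zeta s_k+\sqrt{1-\zeta}\,g_k)$. Gaussian integration by parts gives

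$$\frac d{d\zeta}\mathbb E\varphi'(y^\zeta)=\sum_k\frac{X_{kj}}{2\sqrt\zeta}\,\mathbb E\big[s_k\varphi''(y^\zeta)-\sqrt\zeta X_{kj}\varphi'''(y^\zeta)\big].$$

By (2), this has modulus at most $\kappa\sigma_j^4\|\varphi^{(5)}\|_\infty$. Thus $D_{jj}=\alpha(\sigma_j)+O(\kappa)$, and in particular $c\le D_{jj}\le K$.

*Step 3: approximate orthogonality.* Let $\Phi(y)=\int_0^y\varphi\ge0$, and define

$$\mathcal F(Z)=-\log|\det Z|+\sum_j\langle\Phi(y_j)\rangle .$$

Its gradient is $G-Z^{-T}=H-R$. By (13),

$$n^{-1}\dot{\mathcal F}\le-c\,|H-R|_2^2+K\epsilon^2 .$$

Hadamard's inequality bounds $\mathcal F$ from below, and (4) gives $|H|_2\le K\kappa$. With $r(t)=\epsilon+|R(t)|_2$, we obtain

$$
\overline{r^2}\le K\epsilon^2,\qquad|\dot Z|_2\le Kr. \tag{14}
$$

Let $Q$ be the orthogonal polar factor of $\tilde Z=ZD^{1/2}$. We have $\tilde Z^{-T}-\tilde Z=RD^{-1/2}$, and $|\lambda-1|\le|\lambda-1/\lambda|$ for $\lambda>0$. Hence $|\tilde Z-Q|_2\le Kr$.

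Column $j$ of $\tilde Z$ has squared length $\sigma_j^2\alpha(\sigma_j)+O(\kappa)$. The function $\sigma^2\alpha(\sigma)=\mathbb E[\sigma g\,\varphi(\sigma g)]$ has positive derivative and equals $1$ at $\sigma=1$. It follows that $\sigma_j-1$ and $D_{jj}-1$ have root mean square at most $Kr$. Therefore

$$
|Z-Q|_2+|G-Q|_2\le Kr,\qquad|\Pi(X)-\Pi(O^TQ)|\le Kr. \tag{15}
$$

The second bound holds because $\Pi$ is Lipschitz in $|\cdot|_2$ on matrices with bounded entries.

*Step 4: the motion over a short window.* Let $p=\lfloor\epsilon^{-1/2}\rfloor$ and $\tau=1/(p\epsilon)\ge1$. For the window $[t,t+\tau]$, define

$$\beta=r(t)+r(t+\tau),\qquad\mu=\beta+\int_t^{t+\tau}r,\qquad\delta_t=\beta+\mu^2+\int_t^{t+\tau}\big(|H|_1+\epsilon u\big).$$

Note that $\epsilon\tau\le\mu$. Write $A\approx A'$ when $|A-A'|_1\le K\delta_t$.

By (14) and (15), $|Z(t')-Q(t)|_2\le K\mu$ throughout the window. Also, $\Theta=Q(t+\tau)Q(t)^T-I$ satisfies $|\Theta|_2\le K\mu$. Orthogonality gives

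$$
\Theta+\Theta^T=-\Theta\Theta^T\approx0. \tag{16}
$$

Integrate (13) over the window and multiply on the right by $Q(t)^T$. We estimate the terms as follows.

- The left side is $\approx C^{-1}\Theta$, by (15).
- The terms containing $H$ and $V$ are $\approx0$.
- We have $\int R\,Q(t)^T\approx\int RZ^T$, because the difference has norm at most $K\mu\int r$. The latter integral $\int RZ^T$ is symmetric.
- We have $\epsilon\tilde L\int G\,Q(t)^T\approx\epsilon\tau\tilde L$, because $|G(t')-Q(t)|_2\le K(r(t')+\mu)$.

Thus $C^{-1}\Theta-\epsilon\tau\tilde L$ is $\approx$ a symmetric matrix.

On the other hand, (5) and $\|Y-I\|\le K\epsilon$ give, in operator norm,

$$\epsilon\,C^{-1}\Omega=\epsilon\tilde L-(Y-I)+O(\epsilon^2).$$

Put $\Theta'=\Theta-\epsilon\tau\Omega$. Then $C^{-1}\Theta'$ is $\approx$ a symmetric matrix, while $\Theta'^T\approx-\Theta'$ by (16). Hence $C^{-1}\Theta'+\Theta'C^{-1}\approx0$. The integral formula in the proof of Proposition 2.1, with $C^{-1}$ in place of $B$, gives $\Theta'\approx0$. Since $(\epsilon\tau)^2\le\mu^2$,

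$$|Q(t+\tau)-e^{\epsilon\tau\Omega}Q(t)|_1\le K\delta_t .$$

*Step 5: conclusion.* By (6) and (14),

$$\overline{\delta_t}\le K\big(\epsilon+\epsilon^2\tau^2+\tau\kappa\,\overline{\Pi(X)}+\tau\epsilon\,\bar u\big).$$

Chaining $p$ consecutive windows gives

$$\overline{|Q(t+1/\epsilon)-e^\Omega Q(t)|_1}\le K\Big(\sqrt\epsilon+\frac\kappa\epsilon\,\overline{\Pi(X)}+\bar u\Big).$$

Use (12) with $T=I$ and $M\ge\epsilon^{-1/2}$, and use (15) to return to $X$. For small $c_*$, the term containing $\overline{\Pi(X)}$ can be absorbed on the left. This leaves $\overline{\Pi(X)}\le K(\bar u+\sqrt\epsilon)$, and (6) finishes the proof. $\Box$

### Proof of Corollary 3.2

Exact proofreading means $U=-LC^{1/2}GP(t)$, where $P(t)$ is a coordinate projection of rank at most $n'$.

For a fixed sigmoid, the columns of $G$ are bounded. For a regulated rule, $\|G\|\le K\|Z\|$. In both cases $U$ is admissible for a suitable $\Lambda_1$. For large $t$ it has at most $n'$ nonzero columns, each of length at most $K$. Hence $\bar u\le Kn'/n$, and Theorem 3.1 applies. $\Box$

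### Proof of Theorem 3.3

Let $P$ be the orthogonal projection onto the span of the first $n'$ columns of $O$. Define

$$\Omega'=(I-P)\Omega(I-P),\qquad Q(t)=e^{\epsilon t\Omega'}O,\qquad Z(t)=Y^{1/2}Q(t).$$

By (5), this path solves (3) with

$$V=\epsilon\,Y^{1/2}(\Omega'-\Omega)Q+BH .$$

Since $\|H\|\le\kappa\Lambda\|Z\|$ and $\kappa\le\epsilon$, the corresponding $U$ is bounded in terms of $\Lambda$ alone.

The matrix $\Omega'-\Omega$ has rank at most $2n'$. By (6), it follows that $u\le Kn'/n+K\Pi(X)$. Moreover,

$$|e^{\Omega'}-e^\Omega|_1\le|\Omega'-\Omega|_1\le Kn'/n,$$

so (12) gives $\overline{\Pi(X)}\le K/M+Kn'/n$. Taking $M$ large proves the bound on $\bar u$.

Finally, the first $n'$ columns of $Q(t)$ equal those of $O$ at all times. Since $\|Y-I\|\le K\epsilon$, each neuron $j\le n'$ has correlation at least $1-K\epsilon$ with source $j$. For small $\epsilon$, this gives $\mathcal P(t)\ge n'/(2n)$. $\Box$
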